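# Leave-p-out maximum likelihood in tame p-parameter models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deleting one factor from the likelihood is known to repair location estimation at a variance-gamma pole. We prove a general rule behind this: in a tame model with $p$ parameters, it suffices to delete the $p$ largest factors. A model is tame when its densities, or a simulator for them with acceptance probability bounded below, are definable in an o-minimal structure. Formulas built from arithmetic, exponentials, logarithms and case distinctions qualify. We assume no compactness, envelope, smoothness in the parameter or identifiability. For iid samples, the global maximizer is strongly consistent in Hellinger distance at every parameter with integrable log density. If the true density at an observation has finite moments of some positive and some negative order, the squared Hellinger risk is $O((\log n)/n)$, also in regression with an arbitrary fixed design. Under a similar moment condition, one deletion suffices for tame unimodal families on the line, and exactly $(K-1)d$ are needed for unrestricted $K$-component normal mixtures in $\mathbb R^d$. In globally subanalytic iid models, ordinary maximum likelihood has the same rate whenever the likelihood is almost surely bounded for one sample size. At identifiable points satisfying local regularity conditions, deletion preserves efficiency and Wilks' theorem. In general neither the number $p$ nor the factor $\log n$ can be reduced.

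## Contents

1. Introduction
2. The leave-p-out likelihood in explicit and simulated models
3. Models that need fewer deletions
4. Efficiency at regular points and the order of a normal mixture
5. Sharpness of the hypotheses and the rate

# 1 Introduction

The likelihood is unbounded in several standard models, including normal mixtures with unequal variances [4], the three-parameter lognormal family [5] and variance-gamma laws of small shape. A bounded likelihood can also have an inconsistent maximizer [6, 7]. For a location parameter at a power pole, Podgórski and Wallin [2] obtained consistency by omitting the observation nearest to the trial location. Nitithumbundit and Chan [3] applied that idea to multivariate variance-gamma models. Schubr [1] found its exact rate and limit law at the univariate logarithmic pole. These theoretical results use the form of a single pole. They do not say which other likelihoods can be repaired by deletion, or how many observations must go.

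Section 2 answers both questions for tame models. These are the models whose densities are given, or simulated, by a formula definable in an o-minimal structure. With $p$ parameters, deleting the $p$ largest factors is enough. Under a small moment condition on the true density, the resulting log likelihood ratio is at most $-nH^2+C\log n$ with high probability, simultaneously over the whole parameter space. Two facts drive the proof. Large density values are confined to a definable set of small measure, which for a simulated model comes from the near-critical values of the simulator. Also, a $p$-parameter family of such sets is unlikely to have a member containing $p+1$ observations.

Section 3 gives a criterion for deleting fewer factors, and applies it to unimodal families, variance-gamma laws, normal mixtures and ordinary maximum likelihood. Section 4 shows that deletion has no first-order cost at regular identifiable points. Section 5 shows that the number of deletions, the rate, tameness and the integrability condition are all needed in the general statement.

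At nonregular points we obtain rates and no limit laws, and the logarithm need not be sharp for an individual model. At the pole studied in [1], our bound on the location error is $O((\log n)^2/n)$, whereas the exact order is $(\log n)/n$.

# 2 The leave-p-out likelihood in explicit and simulated models

We prove one finite-sample inequality for the likelihood with its largest factors removed. Its constant does not depend on the true density or on the design. Consistency, a risk bound and a bound for the likelihood ratio statistic follow from it.

## 2.1 Model and results

Fix an o-minimal structure on the real field [14]. This is a collection of subsets of Euclidean spaces, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of the line are finite unions of points and intervals.

A map is definable when its graph is. A family of sets is definable when it consists of the fibres of one definable set. One such structure contains the exponential function and all analytic functions restricted to compact boxes [15]. A larger one also contains the gamma function on $(0,\infty)$ [16].

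Let $\Theta\subset\mathbb R^p$, $p\ge1$, be definable, and let a covariate $w$ range over a definable set. The covariate may be absent. A model is a jointly Borel family of Lebesgue densities $f_\theta(\cdot\mid w):\mathbb R^d\to[0,\infty]$. Write $|A|$ for the Lebesgue measure of $A$. We call the model *tame* in either of the following cases.

**(E) Explicit models.** The function $(\theta,w,x)\mapsto f_\theta(x\mid w)$ is definable.

**(S) Simulated models.** The function $f_\theta(\cdot\mid w)$ is a density of $\Phi(\theta,w,U)$, where $U$ is uniform on $D_{\theta,w}\subset[0,1]^q$. The map $\Phi$ and the family $D$ are definable, and $|D_{\theta,w}|\ge c_0>0$. The density is continuous at each point outside a null set $N_{\theta,w}$, and these null sets form a definable family.

The last requirement only selects a version of the density, and Section 2.3 constructs such a version. The set $D_{\theta,w}$ allows rejection sampling.

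Class (E) contains finite normal mixtures and mixtures of normal regressions. It also contains the three-parameter Weibull, gamma, lognormal and extreme-value families. Class (S) contains the stable laws and the full variance-gamma family

$$X=\mu+\gamma G+\sqrt G\,\Sigma^{1/2}V,\qquad G\sim\mathrm{Gamma}(\nu,1),\quad V\sim N(0,I_d), \tag{1}$$

with $G,V$ independent and with no bounds on $\mu,\gamma,\nu>0$ or the positive definite matrix $\Sigma$. Indeed, normal and stable variables are elementary functions of uniform variables. Gamma variables have elementary rejection samplers whose acceptance probability is bounded below over all shapes [18, Chapter IX].

Observe independent $X_1,\dots,X_n$ with deterministic covariates $w_1,\dots,w_n$, and put $f_{\theta,i}=f_\theta(\cdot\mid w_i)$. For $0\le k<n$, the *leave-$k$-out likelihood* is the product of the $n-k$ smallest factors:

$$L_{n,k}(\theta)=\min_{\#J=k}\ \prod_{i\notin J}f_{\theta,i}(X_i),\qquad \ell_{n,k}=\log L_{n,k}. \tag{2}$$

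We use the convention $0\cdot\infty=0$. Let $\widehat\theta_n$ be any estimator satisfying $\ell_{n,k}(\widehat\theta_n)\ge\sup_\Theta\ell_{n,k}-1/n$ whenever this supremum is less than $+\infty$. Probability spaces are completed, so projections of Borel sets are measurable.

The true densities $f_{*,i}$ need not belong to the model. Write

$$\ell_n^*=\sum_i\log f_{*,i}(X_i),\qquad h_i^2(\theta)=\int\big(\sqrt{f_{\theta,i}}-\sqrt{f_{*,i}}\big)^2,\qquad H^2(\theta)=\frac1n\sum_i h_i^2(\theta).$$

For $B\ge1$, let $\Omega_B$ be the event that $B^{-1}\le f_{*,i}(X_i)\le B$ for every $i$.

**Theorem 2.1.** *Let the model be tame, let $k\ge p$ and let $a>0$. There is a constant $C$, depending only on the model, $k$ and $a$, with the following property. For every $n>k$, every $B\ge1$, every design and all true densities,*

$$\ell_{n,k}(\theta)\le \ell_n^*-nH^2(\theta)+C\log(nB)\qquad\text{for all }\theta\in\Theta \tag{3}$$

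*holds on $\Omega_B$, outside an event of probability at most $n^{-a}$. Moreover $\sup_\Theta L_{n,k}<\infty$ almost surely.*

For rates we use the moment condition

$$\max_i\ \mathbb E\big[f_{*,i}(X_i)^\beta+f_{*,i}(X_i)^{-\beta}\big]\le A \tag{4}$$

with fixed $\beta>0$ and $A<\infty$. It concerns the true densities only. Put $\mathrm{KL}(\theta)=n^{-1}\sum_i\int f_{*,i}\log(f_{*,i}/f_{\theta,i})$.

**Theorem 2.2.** *Let the model be tame and let $k\ge p$.*

1. *If the observations are iid from $f_{\theta_0}$ and $\mathbb E|\log f_{\theta_0}(X_1)|<\infty$, then $H(\widehat\theta_n)\to0$ almost surely.*

2. *Under (4),*
$$\mathbb E H^2(\widehat\theta_n)\le\inf_\Theta \mathrm{KL}+C\,\frac{\log n}{n}.$$

3. *Under (4), if $f_{*,i}=f_{\theta_0,i}$ for all $i$, then for each $a>0$, with probability at least $1-2n^{-a}$,*
$$H^2(\widehat\theta_n)\le C\,\frac{\log n}{n},\qquad \sup_\Theta\ell_{n,k}-\ell_{n,k}(\theta_0)\le C\log n.$$

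*The constants depend only on the model and on $k,\beta,A,a$.*

The last part also bounds the error in any function of the parameter by its Hellinger modulus of continuity at squared distance $C(\log n)/n$. Le Cam's two-point lower bound involves the same modulus at squared distance $1/n$.

For a symmetric unimodal location family, $L_{n,1}$ is the criterion of [1, 2]. Seo and Kim [8] used a $k$-deleted likelihood to choose among roots in normal mixtures. Smith [9] omitted the extreme observation in threshold models. Other repairs replace the likelihood by a product of spacings [27], or smooth both the data and the model [28].

The classical general results for likelihood maximizers require integrable envelopes or bracketing entropy bounds [10, 11], and these fail at a moving pole. Nguyen, Westerhout and Guo [13] study sample averages over definable classes, with a square-integrable envelope. The $\rho$-estimators of Baraud, Birgé and Sart [12] attain the order $(\log n)/n$ on VC-subgraph classes, including class (E), without (4). They solve a minimax problem built from bounded pairwise tests. Theorem 2.2 obtains that order by maximizing the likelihood itself after a fixed number of deletions. It also covers class (S), where the density need not be definable.

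## 2.2 Counting in definable families

We use the following standard properties [14]. The members of a definable family have a bounded number of connected components. In particular its discrete members have bounded cardinality. A definable set with empty interior is null, and taking the closure of a definable set adds only a null set. A definable map is $C^1$ on an open subset of its domain whose complement in the domain is null. Finally, a point can be chosen definably from each nonempty member of a definable family.

The number of parameters enters through the following trace bound [17, Theorem 1.1]. For each definable $S\subset\mathbb R^p\times\mathbb R^l$ there is a constant $C$ such that, for all $N\ge1$ and $y_1,\dots,y_N\in\mathbb R^l$,

$$\#\big\{\{j:(\theta,y_j)\in S\}:\ \theta\in\mathbb R^p\big\}\le CN^p. \tag{5}$$

We also approximate volumes by counting. Let $\Gamma_Q=\{1/Q,2/Q,\dots,1\}$. For every member $S$ of a fixed definable family of subsets of $[0,1]^l$,

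$$\big|\,|S|-Q^{-l}\#(S\cap\Gamma_Q^l)\big|\le C/Q. \tag{6}$$

To prove this, replace Lebesgue measure by the uniform measure on $\Gamma_Q$ in one coordinate at a time. Each line parallel to an axis meets $S$ in a bounded number of points and intervals. Each replacement therefore costs at most $C/Q$.

## 2.3 Poles and near-critical values

We show that every tame model has the following structure. There are a definable function $g(\theta,w,x,z)\ge0$, with $z\in[0,1]^r$, and a definable family of exceptional sets $E_{\theta,w,t}\subset\mathbb R^d$, $t\ge1$, such that

$$|E_{\theta,w,t}|\le C_1/t, \tag{7}$$

and, at every $x\notin E_{\theta,w,t}$,

$$\sup_z g(\theta,w,x,z)\le t,\qquad f_\theta(x\mid w)=\frac1{|D_{\theta,w}|}\int_{[0,1]^r}g(\theta,w,x,z)\,dz. \tag{8}$$

The identity must hold at every such $x$, because the parameter will depend on the data.

In case (E), take $q=r=1$, $D=[0,1]$ and $c_0=1$. Let $g=f$ where $f$ is finite and $g=0$ elsewhere, and put $E_{\theta,w,t}=\{f_\theta(\cdot\mid w)>t\}$. Markov's inequality gives (7).

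In case (S), add unused inputs so that $q>d$. We suppress $(\theta,w)$; all constructions are definable in these variables, so all constants are uniform in them. Remove a null set from $D$ so that $D$ is open and $\Phi$ is $C^1$ on it. For a set $T$ of $d$ input coordinates, let $\partial_T\Phi$ be the corresponding square submatrix of the derivative. Put $\Delta(u)=\max_T|\det\partial_T\Phi(u)|$. We first prove

$$\big|\Phi(\{u\in D:\Delta(u)\le\epsilon\})\big|\le C\epsilon. \tag{9}$$

This is a quantitative Sard estimate of the kind introduced by Yomdin [19].

Call the image set $Y$. Choose definably a map $\psi:Y\to\{\Delta\le\epsilon\}$ with $\Phi(\psi(x))=x$. After removing a null set, $Y$ is open and $\psi$ is $C^1$. Let $\psi_T$ denote the coordinates of $\psi$ indexed by $T$. The chain rule and the Cauchy–Binet formula give

$$1=\sum_T\det\partial_T\Phi(\psi(x))\,\det\psi_T'(x)\le\epsilon\sum_T|\det\psi_T'(x)|.$$

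By the area formula,

$$\int_Y|\det\psi_T'(x)|\,dx=\int_{[0,1]^d}\#\{x:\psi_T(x)=y,\ \det\psi_T'(x)\ne0\}\,dy.$$

The sets being counted are discrete by the inverse function theorem. They form a definable family, so their cardinalities are bounded. Integrating the preceding inequality over $Y$ proves (9).

In particular $\Phi(\{\Delta=0\})$ is null. Since $\Phi(U)$ has a density, $\{\Delta=0\}$ is null too. Partition the rest of $D$ into sets $D_T$ according to the first $T$ attaining the maximum in $\Delta$. With $r=q-d$, define

$$g(x,z)=\sum_T\ \sum_{\substack{u\in D_T:\ u_{T^c}=z\\ \Phi(u)=x}}\frac1{\Delta(u)}.$$

The inner sums run over discrete members of a definable family. They have boundedly many terms, so $g$ is finite and definable. Apply the area formula in $u_T$ with $u_{T^c}$ fixed, and then Fubini's theorem. This shows that

$$\widetilde f(x)=|D|^{-1}\int_{[0,1]^r}g(x,z)\,dz$$

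is a density of $\Phi(U)$. If $g(x,z)>t$ for some $z$, then $x=\Phi(u)$ for a point with $\Delta(u)\le C/t$. By (9), the closure $F_t$ of $\{x:\sup_zg(x,z)>t\}$ has measure at most $C_1/t$.

It remains to compare the two versions of the density. The discontinuity set of $g$ is definable and null. Let $N'$ be the set of $x$ over which its fibre has nonempty interior. This set is definable, and it is null by Fubini's theorem.

Take $x\notin F_t\cup N'$. Then $g\le t$ on a neighbourhood of $x$ times $[0,1]^r$, and $g$ is continuous at $(x,z)$ for almost every $z$. Dominated convergence makes $\widetilde f$ continuous at $x$. Thus $\widetilde f$ is itself a version allowed in (S), with null set $N'\cup\bigcap_tF_t$.

If also $x\notin N$, then $f$ and $\widetilde f$ are both continuous at $x$. They agree almost everywhere, so they agree at $x$. Hence $E_t=F_t\cup N'\cup N$ satisfies (7) and (8).

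## 2.4 At most p exceptional observations

Both probability estimates use many independent copies of each observation. This is the symmetrization of Vapnik and Chervonenkis with a long second sample, as in Devroye [20].

For an integer $M$, let $X_{ij}$, $1\le i\le n$, $1\le j\le M$, be independent, with $X_{ij}$ of density $f_{*,i}$. Let $\tau_1,\dots,\tau_n$ be independent and uniform on $\{1,\dots,M\}$, independently of this array. Realize the sample as $X_i=X_{i\tau_i}$. Given the sample and the indices $\tau_i$, the remaining entries are independent with their original laws.

Fix $t,B\ge1$ and put $A_{\theta,i}=E_{\theta,w_i,t}\cap\{f_{*,i}\le B\}$. By (7), this set has probability at most $\epsilon=C_1B/t$ under $f_{*,i}$. Fix a set $I$ of $p+1$ indices. Let $\mathcal A$ be the event that some $\theta$ has $X_i\in A_{\theta,i}$ for all $i\in I$. Take

$$M=\big\lceil 1/\{2(p+1)\epsilon\}\big\rceil.$$

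Condition on the indices $\tau_i$ and on a sample in $\mathcal A$, and fix a witnessing $\theta$. The rows in $I$ contain $(p+1)(M-1)\le1/(2\epsilon)$ other entries. With conditional probability at least $1/2$, none of them lies in its set $A_{\theta,i}$. In that case

$$\{(i,j):i\in I,\ X_{ij}\in A_{\theta,i}\}=\{(i,\tau_i):i\in I\}. \tag{10}$$

Now condition on the array instead. By (5), the left side of (10) takes at most $C((p+1)M)^p$ values as $\theta$ varies. The restriction $f_{*,i}\le B$ does not involve $\theta$ and cannot increase this count. The right side is uniform on $M^{p+1}$ values. Therefore

$$\tfrac12\Pr(\mathcal A)\le C(p+1)^p/M\le C'B/t.$$

A union bound over $I$ gives, for a constant $C_2\ge2$,

$$\Pr\Big(\Omega_B\cap\big\{\exists\,\theta:\ \#\{i:X_i\in E_{\theta,w_i,t}\}>p\big\}\Big)\le C_2n^{p+1}B/t. \tag{11}$$

On the rest of $\Omega_B$, equations (2) and (8) give $\sup_\Theta L_{n,k}\le(t/c_0)^{n-k}$. Letting $t\to\infty$ and then $B\to\infty$ proves the almost sure finiteness in Theorem 2.1.

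From now on set $t=2C_2n^{p+1+a}B$. The probability in (11) is then at most $n^{-a}/2$.

## 2.5 The retained factors

Define

$$s_{\theta,i}(x)=\sqrt{f_{\theta,i}(x)/f_{*,i}(x)}$$

when $x\notin E_{\theta,w_i,t}$ and $f_{*,i}(x)\ge1/B$, and put $s_{\theta,i}(x)=0$ otherwise. With $b=\sqrt{tB/c_0}\ge2$,

$$0\le s_{\theta,i}\le b,\qquad \mathbb Es_{\theta,i}(X_i)\le1-\tfrac12h_i^2(\theta),\qquad \mathbb Es_{\theta,i}(X_i)^2\le1. \tag{12}$$

Use a new array, with $M=\lceil nb\rceil$.

We first discretize these functions on the array. Call two parameters equivalent if they give the same truth value to every statement

$$X_{ij}\in E_{\theta,w_i,t},\qquad u\in D_{\theta,w_i},\qquad ty<g(\theta,w_i,X_{ij},z),$$

where $u\in\Gamma_Q^q$ and $(z,y)\in\Gamma_Q^{r+1}$. Three applications of (5) bound the number of classes by

$$\mathcal N=C(nMQ^{q+r+1})^{3p}.$$

At a nonexceptional entry, the integral in (8) equals $t$ times the volume of $\{(z,y)\in[0,1]^{r+1}:ty<g\}$. By (6) and $|D|\ge c_0$, equivalent parameters have densities differing there by at most $C_3t/Q$. Their values of $s$ therefore differ by at most $(C_3tB/Q)^{1/2}$ at every entry.

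Choose $Q=\lceil C_3tBn^2\rceil$. Then $\mathcal N\le(nB)^C$. For each class, let $v_{ij}$ be the supremum of $s_{\theta,i}(X_{ij})$ over that class. Every member of the class satisfies

$$s_{\theta,i}(X_{ij})\le v_{ij}\le s_{\theta,i}(X_{ij})+1/n. \tag{13}$$

Fix a set $J$ of $k$ indices. Sums and products over $i$ in the rest of this subsection run over $i\notin J$. For $\Lambda>0$, let $\mathcal B_J$ be the event that some $\theta$ satisfies

$$\prod_i s_{\theta,i}(X_i)>\Lambda\exp\Big\{-\tfrac12\sum_i h_i^2(\theta)\Big\}.$$

Condition on the indices $\tau_i$ and on a sample in $\mathcal B_J$, and fix a witnessing $\theta$. Let $\bar s_i=M^{-1}\sum_js_{\theta,i}(X_{ij})$. By (12), the conditional mean of $\sum_i(\bar s_i-1)$ is at most $1-\frac12\sum_ih_i^2(\theta)$, since the sample entries contribute at most $nb/M\le1$. Its conditional variance is at most $n/M\le1/2$. Chebyshev's inequality gives

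$$\sum_i(1-\bar s_i)\ge\tfrac12\sum_ih_i^2(\theta)-2$$

with conditional probability at least $1/2$. On that event, (13) shows that the class of $\theta$ satisfies

$$\prod_i v_{i\tau_i}\,e^{1-\bar v_i}>e^{-3}\Lambda,\qquad \bar v_i=M^{-1}\sum_jv_{ij}. \tag{14}$$

Now condition on the array, which fixes the classes. For each class, the expectation of the product in (14) over the indices $\tau_i$ is

$$\prod_i\bar v_i\,e^{1-\bar v_i}\le1.$$

Markov's inequality and a union bound over the classes give $\Pr(\mathcal B_J)\le2e^3\mathcal N/\Lambda$. Take $\Lambda=4e^3\mathcal Nn^{k+a}$. The union of all the events $\mathcal B_J$ then has probability at most $n^{-a}/2$.

Work on $\Omega_B$, outside this union and the event in (11). Given $\theta$, choose a set $J$ of $k$ indices containing every $i$ with $X_i\in E_{\theta,w_i,t}$. This is possible because $k\ge p$. Since (2) is a minimum over deleted sets,

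$$\begin{aligned}\ell_{n,k}(\theta)&\le\sum_{i\notin J}\log f_{*,i}(X_i)+2\sum_{i\notin J}\log s_{\theta,i}(X_i)\\&\le\ell_n^*+k\log B+2\log\Lambda-nH^2(\theta)+2k.\end{aligned}$$

Here we used $h_i^2\le2$ for the deleted indices. As $\log\Lambda\le C\log(nB)$, this proves Theorem 2.1.

## 2.6 Consistency and risk

If the model is correct, then $\ell_{n,k}(\theta_0)\ge\ell_n^*-k\log B$ on $\Omega_B$. Together with (3), this gives

$$nH^2(\widehat\theta_n)\le C\log(nB),\qquad \sup_\Theta\ell_{n,k}-\ell_{n,k}(\theta_0)\le C\log(nB). \tag{15}$$

In part 1 of Theorem 2.2, integrability implies $\max_{i\le n}|\log f_{\theta_0}(X_i)|=o(n)$ almost surely. Take $B=e^{\epsilon n}$ and $a=2$. The Borel–Cantelli lemma and (15) give $\limsup H^2(\widehat\theta_n)\le C\epsilon$ almost surely. The constant does not depend on $\epsilon$, so part 1 follows.

Under (4), take $B=(An^{a+1})^{1/\beta}$. Markov's inequality gives $\Pr(\Omega_B^c)\le n^{-a}$, and (15) proves part 3.

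For part 2, use this choice of $B$ with $a=1$. Fix $\theta$ with $\mathrm{KL}(\theta)<\infty$ and put $W=\sum_{i=1}^n\log(f_{*,i}/f_{\theta,i})(X_i)$. Since $\mathbb Ee^{-W}\le1$, the negative part of $W$ has mean at most one. Hence $\mathbb EW_+\le n\,\mathrm{KL}(\theta)+1$.

Except with probability $1/n$, all ratios $(f_{\theta,i}/f_{*,i})(X_i)$ are at most $n^2$. On $\Omega_B$ we then have

$$\ell_{n,k}(\theta)\ge\ell_n^*-W-k\log(n^2B).$$

Comparison with (3) gives $nH^2(\widehat\theta_n)\le W_++C\log n$ outside an event of probability $3/n$. Take expectations and use $H^2\le2$ on that event. This completes Theorem 2.2.

# 3 Models that need fewer deletions

In many models, only some of the parameters can be used to create spikes. A moment bound at one fixed sample size then permits fewer deletions. For normal mixtures this identifies the exact number. For globally subanalytic models the moment bound follows from boundedness alone.

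## 3.1 Model and results

In this section the observations are iid with density $f_*$, and there are no covariates. We use the condition

$$\mathbb E\big(|X_1|+f_*(X_1)\big)^\beta<\infty\quad\text{for some }\beta>0. \tag{16}$$

It implies (4) with a smaller exponent, because $\Pr(f_*(X_1)<1/t)\le\Pr(|X_1|>R)+CR^d/t$ for all $R$.

**Theorem 3.1.** *Let the model be tame, assume (16), and let $k\ge0$. Suppose that, for some $m>k$ and $\beta'>0$,*

$$\mathbb E\Big[\sup_\Theta L_{m,k}\Big]^{\beta'}<\infty. \tag{17}$$

*For every $a>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-3n^{-a}$,*

$$\ell_{n,k}(\theta)\le\ell_n^*-nH^2(\theta)+C\log n\qquad\text{for all }\theta\in\Theta. \tag{18}$$

*If $f_*=f_{\theta_0}$, then $H^2(\widehat\theta_n)=O((\log n)/n)$ almost surely and in expectation.*

Condition (17) for $k$ implies it for $k+1$, since $L_{m+1,k+1}\le L_{m,k}$.

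**Theorem 3.2.** *Assume (16). Condition (17) holds in the following cases.*

1. *It holds with $k=1$ if $d=1$ and every $f_\theta$ is unimodal, in the sense that its superlevel sets are intervals.*

2. *It holds with $k=1$ in the variance-gamma model (1) with $\mu\in\mathbb R^d$ and $\nu>0$ unrestricted, provided $\gamma$ is bounded and the eigenvalues of $\Sigma$ lie in a compact subset of $(0,\infty)$.*

3. *It holds with $k=(K-1)d$ for mixtures of at most $K$ normal laws on $\mathbb R^d$, with unrestricted weights, means and positive definite covariances. For every smaller $k$, the supremum of $L_{n,k}$ is infinite.*

The first case includes the three-parameter Weibull, gamma and lognormal families. It also includes the univariate variance-gamma family with all four parameters unrestricted. Those laws are self-decomposable and hence unimodal [23].

A function is *globally subanalytic* if it is definable in the structure generated by the restricted analytic functions, without the global exponential. Every semialgebraic function is globally subanalytic.

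**Theorem 3.3.** *Suppose that $f_\theta(x)$ is globally subanalytic in $(\theta,x)$ and that $f_*=f_{\theta_0}$. If $\sup_\Theta L_{m,k}<\infty$ almost surely for one $m>k$, then $H^2(\widehat\theta_n)=O((\log n)/n)$ almost surely. This includes $k=0$, the ordinary maximum likelihood estimator.*

Hathaway [21] obtains consistency in univariate normal mixtures by constraining ratios of variances. Chen and Tan [22] penalize small covariances in the multivariate case, using counts of the observations near a degenerating component. Theorems 3.1 and 3.2 require neither a constraint nor a penalty. The device of imposing an envelope condition on a group of observations, as in (17), goes back to Kiefer and Wolfowitz [4].

Theorem 3.3 does not extend to all tame models. Ferguson's one-parameter example [6] can be written with the exponential function. Its likelihood is bounded and its maximum likelihood estimator is inconsistent. By Theorem 2.2, one deletion repairs that example.

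## 3.2 Reduction to p deletions

Only $k<p$ needs proof. Choose $b_0$ so that $B=n^{b_0}$ gives $\Pr(\Omega_B^c)\le n^{-a}$ for large $n$. By (17) and a union bound, there is $b_1>0$ such that, except with probability $n^{-a}$, every subsample of size $m$ has leave-$k$-out likelihood at most $n^{b_1}$ throughout $\Theta$. Work on these two events and on the event where (3) holds with $p$ deletions.

Fix $\theta$, and order the log factors as $y_1\ge\dots\ge y_n$. If $y_n=-\infty$, there is nothing to prove. Otherwise the subsample with the $m$ largest factors gives

$$y_{k+1}+\dots+y_m\le b_1\log n. \tag{19}$$

Suppose first that $y_m\le-(b_0+1)\log n$. For large $n$,

$$\ell_{n,k}(\theta)\le b_1\log n-(n-m)(b_0+1)\log n\le-b_0n\log n-2n.$$

The last expression is at most $\ell_n^*-nH^2(\theta)$, so (18) holds.

If instead $y_m>-(b_0+1)\log n$, then (19) gives $y_{k+1}\le\{b_1+m(b_0+1)\}\log n$. Consequently

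$$\ell_{n,k}(\theta)=\ell_{n,p}(\theta)+y_{k+1}+\dots+y_p\le\ell_{n,p}(\theta)+C\log n,$$

and (3) gives (18). The statement about $\widehat\theta_n$ follows as in (15), with $a=2$. This proves Theorem 3.1.

## 3.3 Unimodal laws, variance-gamma laws and normal mixtures

By (16), $f_*\in L^{1+\beta}$. Hölder's inequality gives

$$\Pr(X_1\in S)\le C|S|^{\beta/(1+\beta)} \tag{20}$$

for Borel sets $S$. In particular $|X_1-X_2|^{-1}$ has a finite moment of some positive order.

A unimodal density is at least $\min\{f_\theta(X_1),f_\theta(X_2)\}$ between the two observations. Hence $L_{2,1}(\theta)\le|X_1-X_2|^{-1}$, which proves part 1 of Theorem 3.2.

For part 2, put $\rho=|x-\mu|$ and condition on $G$. If $G|\gamma|\le\rho/2$, the conditional normal density at $x$ is at most $CG^{-d/2}e^{-c\rho^2/G}\le C\rho^{-d}$. Otherwise $G\ge c\rho$, and that density is at most $C\rho^{-d/2}$. Thus $f_\theta(x)\le C(1+|x-\mu|^{-d})$ for all shapes. One of $X_1,X_2$ is at distance at least $|X_1-X_2|/2$ from $\mu$. Therefore $L_{2,1}\le C(1+|X_1-X_2|^{-d})$, as required.

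For part 3, take $m=Kd+1$, so that $m-k=d+1$. Define

$$\delta=\min_{\#I=d+1}\ \inf_{P}\ \max_{i\in I}\operatorname{dist}(X_i,P),$$

where $I\subset\{1,\dots,m\}$ and $P$ ranges over affine hyperplanes. We show that

$$\sup_\Theta L_{m,k}\le C\delta^{-d(d+1)}. \tag{21}$$

Let $\sigma_j^2$ be the smallest covariance eigenvalue of component $j$. Let $P_j$ be the hyperplane through its mean orthogonal to a corresponding eigenvector. The component density at $x$ is at most

$$\sigma_j^{-d}\exp\{-\operatorname{dist}(x,P_j)^2/(2\sigma_j^2)\}.$$

The open slab of half-width $\delta$ around $P_j$ contains at most $d$ observations. Outside it, the component density is at most $\chi(\sigma_j)$, where $\chi(\sigma)=\sigma^{-d}e^{-\delta^2/(2\sigma^2)}$. The function $\chi$ increases up to $\delta/\sqrt d$ and never exceeds $C\delta^{-d}$.

Label the components so that $\sigma=\sigma_K$ is the largest of the $\sigma_j$. Choose $d+1$ observations outside the first $K-1$ slabs. At least one of them is also outside the last slab.

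If $\sigma>\delta/\sqrt d$, the mixture density is at most $C\delta^{-d}$ at all the chosen observations. If $\sigma\le\delta/\sqrt d$, it is at most $\sigma^{-d}$ at all of them and at most $\chi(\sigma)$ at one. In the second case their product is at most

$$\sigma^{-d(d+1)}e^{-\delta^2/(2\sigma^2)}\le C\delta^{-d(d+1)}.$$

Both cases give (21).

It remains to bound the lower tail of $\delta$. If $\delta<s$, some $d+1$ observations lie within $s$ of a hyperplane. Their projections onto it are affinely dependent. Normalize the dependence so that its largest coefficient has absolute value one. The corresponding observation then lies within $(d+1)s$ of the affine hull of the other $d$. Condition on those $d$ observations and apply (20) inside a ball of radius $R$. This gives

$$\Pr(\delta<s)\le CR^{-\beta}+C(sR^{d-1})^{\beta/(1+\beta)}.$$

With $R=s^{-1/d}$, the right side is bounded by a constant times a positive power of $s$. Hence (21) implies (17).

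Finally, any $d$ observations lie in a hyperplane. Let each of $K-1$ components collapse onto the hyperplane through a separate group of $d$ observations. Keep the positive weights and the last component fixed. Then $\min\{n,(K-1)d\}$ factors tend to infinity, and all factors stay bounded below. Thus $\sup_\Theta L_{n,k}=\infty$ for $k<(K-1)d$. This completes Theorem 3.2.

## 3.4 Subanalytic models

Comte, Lion and Rolin [24] prove that the volume of the fibres of a globally subanalytic set, where finite, is a polynomial in globally subanalytic functions and their logarithms. By Puiseux expansion, such a function of one variable $t$ is either eventually zero or asymptotic to $ct^\alpha(\log t)^j$ as $t\to\infty$. Here $c\ne0$, $\alpha$ is rational and $j$ is a nonnegative integer.

Let $F(x_1,\dots,x_m)\in[0,\infty]$ be globally subanalytic and almost surely finite. The probability $\Pr(F>t)$ is the volume of

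$$\Big\{(x_1,\dots,x_m,y):\ F(x)>t,\ \ 0<y<\prod_{i\le m}f_{\theta_0}(x_i)\Big\}.$$

It tends to zero, so it is eventually zero or has exponent $\alpha<0$. Therefore $F$ has a finite moment of some positive order.

Apply this to $F=|x_1|+f_{\theta_0}(x_1)$ and to $F=\sup_\Theta L_{m,k}$. We obtain (16) and (17), and Theorem 3.1 gives Theorem 3.3.

# 4 Efficiency at regular points and the order of a normal mixture

At a regular identifiable point, the global rate places the maximizer in a neighbourhood of radius $O(\sqrt{(\log n)/n})$. There the deleted terms are asymptotically constant. The regularity assumptions are local, and the likelihood may be unbounded elsewhere.

## 4.1 Model and results

Observe an iid sample from $f_{\theta_0}$, with $\theta_0$ interior to $\Theta$. We use three conditions.

**(R1)** If $H(\theta)\to0$, then $\theta\to\theta_0$.

**(R2)** The model is differentiable in quadratic mean at $\theta_0$, with nonsingular information $\mathcal I$.

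**(R3)** There is a function $R(x)\ge1$ with $\mathbb ER(X_1)^{2+\epsilon}<\infty$ for some $\epsilon>0$, such that the following holds for almost every $x$ under $f_{\theta_0}$. On the ball $|\theta-\theta_0|<1/R(x)$, the function $\log f_\theta(x)$ is finite and $C^3$ in $\theta$. Its derivative of order $j$ has norm at most $R(x)^j$ there, for $j=1,2,3$.

The radius in (R3) depends on $x$. The condition therefore allows a moving pole or endpoint that the observations approach rarely enough.

**Theorem 4.1.** *Let the model be tame. Assume either $k\ge p$ and (4), or the conditions of Theorem 3.1. Under (R1)–(R3),*

$$\sqrt n(\widehat\theta_n-\theta_0)\Longrightarrow N(0,\mathcal I^{-1}),\qquad 2\Big\{\sup_\Theta\ell_{n,k}-\ell_{n,k}(\theta_0)\Big\}\Longrightarrow\chi_p^2.$$

For normal mixtures, let $\widehat\ell_n(K)$ be the supremum of $\ell_{n,(K-1)d}$ over all mixtures with at most $K$ components.

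**Theorem 4.2.** *Let the true density be a mixture of exactly $K_0$ distinct nondegenerate normal laws on $\mathbb R^d$, with positive weights.*

1. *For the unrestricted $K_0$-component model and any fixed $k\ge(K_0-1)d$, both conclusions of Theorem 4.1 hold after relabelling the fitted components.*

2. *Fix $K_1\ge K_0$, and let $\lambda_n/\log n\to\infty$ and $\lambda_n/n\to0$. Almost surely, for all large $n$, the unique maximizer of $\widehat\ell_n(K)-K\lambda_n$ over $1\le K\le K_1$ is $K_0$.*

Classical regularity theory supplies an efficient root of the likelihood equation, but a consistent root must first be identified [25]. Seo and Kim [8] introduced deletion in mixtures for this selection problem. Here the estimator is the global maximizer of a single criterion.

## 4.2 The local expansion

Theorem 2.2 or Theorem 3.1 gives $H^2(\widehat\theta_n)=O_{\Pr}((\log n)/n)$. By (R1) and (R2), the vector $\widehat u=\sqrt n(\widehat\theta_n-\theta_0)$ satisfies $|\widehat u|\le\log n$ with probability tending to one.

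Let $R_n=\max_{i\le n}R(X_i)$. The moment in (R3) gives $R_n(\log n)/\sqrt n\to0$ in probability. With probability tending to one, Taylor's formula therefore applies to all observations on $|u|\le\log n$. It gives

$$\ell_{n,0}(\theta_0+u/\sqrt n)-\ell_{n,0}(\theta_0)=u^{\mathsf T}Z_n-\tfrac12u^{\mathsf T}\mathcal I_nu+r_n(u).$$

Here $Z_n$ is the normalized sum of the gradients and $-\mathcal I_n$ is the average Hessian. Uniformly on this ball,

$$|r_n(u)|\le C|u|^2\,\frac{R_n\log n}{\sqrt n}\,\frac1n\sum_iR(X_i)^2=o_{\Pr}(1)|u|^2.$$

The pointwise gradient equals the quadratic mean score almost surely, since $L^2$ convergence has an almost everywhere convergent subsequence. Local asymptotic normality [25, Theorem 7.2] therefore gives $Z_n\Rightarrow N(0,\mathcal I)$. Comparing its expansion with ours at fixed $u$ gives $\mathcal I_n\to\mathcal I$ in probability.

The sum of the $k$ largest entries of a vector is $k$-Lipschitz in the maximum norm. Each log factor changes by at most $R_n|u|/\sqrt n$, so the deleted sum changes by $o_{\Pr}(1)|u|$. Uniformly on $|u|\le\log n$,

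$$\ell_{n,k}(\theta_0+u/\sqrt n)-\ell_{n,k}(\theta_0)=u^{\mathsf T}Z_n-\tfrac12u^{\mathsf T}\mathcal Iu+o_{\Pr}(1)(1+|u|^2).$$

Comparison with $u=0$ gives $\widehat u=O_{\Pr}(1)$. Comparison with $u=\mathcal I^{-1}Z_n$ then gives $\widehat u=\mathcal I^{-1}Z_n+o_{\Pr}(1)$. Twice the maximized difference is $Z_n^{\mathsf T}\mathcal I^{-1}Z_n+o_{\Pr}(1)$. This proves Theorem 4.1.

## 4.3 Normal mixtures

Suppose that mixtures with at most $K\le K_0$ components converge to the true density in Hellinger distance. Pass to a subsequence on which the weights converge. Each component with positive limiting weight is tight, so its mean and covariance converge along a further subsequence. The limiting covariance is nonsingular, because the true law is absolutely continuous.

Finite normal mixtures are identifiable [26]. Hence $K=K_0$, and the parameters converge up to labels. This proves (R1) after relabelling. It also shows that every model with $K<K_0$ is at positive Hellinger distance from the truth.

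On a fixed neighbourhood of $\theta_0$, the first three derivatives of the log density are bounded by polynomials in $|x|$. This gives (R3) and quadratic mean differentiability.

A linear combination of the scores has the form $\sum_jP_j\phi_j/f_{\theta_0}$, where the $\phi_j$ are the true component densities and the $P_j$ are polynomials of degree at most two. Distinct normal densities are linearly independent over the polynomials. The combination therefore vanishes only if every $P_j$ does, which forces the parameter direction to be zero. This proves (R2).

Relabelling does not change the criterion. Theorems 3.1 and 3.2 and the expansion in Section 4.2 now give part 1 of Theorem 4.2.

For part 2, apply (18) with $a=2$ to each $K\le K_1$. Almost surely, for all large $n$,

$$\widehat\ell_n(K)\le\ell_n^*-cn\quad(K<K_0),\qquad |\widehat\ell_n(K)-\ell_n^*|\le C\log n\quad(K\ge K_0).$$

The lower bound in the second statement comes from evaluating at the true density. The two conditions on $\lambda_n$ exclude $K<K_0$ and $K>K_0$.

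# 5 Sharpness of the hypotheses and the rate

Four examples mark the limits of Theorem 2.2. All use iid observations on the line.

## 5.1 Results

**Theorem 5.1.**

1. *For every $p$ there is a tame $p$-parameter model in which $L_{n,p-1}(\theta)=\infty$ whenever the coordinates of $\theta$ are $p$ distinct observations.*

2. *There is a semialgebraic two-parameter model on $[0,1]$, with densities between $1/2$ and $2$, whose minimax squared Hellinger risk is at least $c(\log n)/n$ for large $n$.*

3. *There is a one-parameter model on $[0,1]$, with jointly analytic densities bounded above and away from zero, in which the leave-$k$-out estimator is inconsistent for every fixed $k$.*

4. *There is a tame one-parameter model and a parameter with nonintegrable log density at which the leave-$k$-out estimator is inconsistent for every fixed $k\ge1$.*

The second example is the usual many-hypotheses construction for a small bump at an unknown position. The third adapts the familiar sine family of infinite VC dimension.

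## 5.2 The four examples

Let $\eta(x)=|x|^{-1/2}e^{-|x|}/(2\sqrt\pi)$, with $\eta(0)=\infty$. For part 1, take $f_\theta(x)=p^{-1}\sum_{j\le p}\eta(x-\theta_j)$. At the stated parameters, $p$ factors are infinite and all factors are positive.

For part 2, take

$$f_{\epsilon,b}(x)=1-\epsilon+\mathbf 1_{[b,b+\epsilon]}(x),\qquad 0<\epsilon\le\tfrac12,\quad 0\le b\le1-\epsilon.$$

Put $N=\lceil4n/\log n\rceil$ and $\epsilon=1/N$, and consider the positions $b=j/N$, $0\le j<N$. Their pairwise squared Hellinger distances are at least $2(\sqrt2-1)^2\epsilon$. Each has $\chi^2$ divergence, and hence Kullback–Leibler divergence, at most $\epsilon$ from the uniform density.

The mutual information between a uniformly chosen position and the sample is thus at most $n\epsilon\le(\log n)/4$. Since $\log N\sim\log n$, Fano's inequality gives testing error at least $1/2$ for large $n$. The minimax risk is therefore at least a constant times $\epsilon$.

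For part 3, let $f_\theta$ be proportional to $1+\frac12\sin(\theta x)$ on $[0,1]$, with $\theta\in\mathbb R$ and $\theta_0=0$. The normalizing constant tends to one as $|\theta|\to\infty$. The observations are almost surely linearly independent over the rationals. Kronecker's theorem then gives arbitrarily large $\theta$ with all $\sin(\theta X_i)$ arbitrarily close to one. Hence $\sup_\Theta L_{n,k}\ge(3/2)^{n-k}$.

On a fixed neighbourhood of zero, $f_\theta\le5/4$. The estimator therefore lies outside that neighbourhood for large $n$. The function $H(\theta)$ is continuous, vanishes only at zero and has a positive limit at infinity. Thus $H(\widehat\theta_n)$ stays bounded away from zero.

For part 4, put

$$f_0(x)=\frac{\mathbf 1_{(0,1/e)}(x)}{2x\{\log(1/x)\}^{3/2}},\qquad f_\theta=\tfrac12f_0+\tfrac12\eta(\cdot-\theta)\quad(0<\theta<1).$$

Every $f_\theta$ with $\theta\ne0$ puts mass bounded below outside $(0,1/e)$. Its Hellinger distance from $f_0$ is therefore bounded below.

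Under $f_0$, we have $\Pr(\log(1/X_1)>v)=v^{-1/2}$ for $v\ge1$. Order the true log factors as $y_1\ge\dots\ge y_n$. Then $y_k/n\to\infty$ in probability, while $y_n\le\log f_0(X_1)$. Choose $\theta$ equal to the observation with true log factor $y_n$. Its factor becomes infinite, and every other factor is at least half its true value. Hence

$$\ell_{n,k}(\theta)-\ell_{n,k}(0)\ge y_k-y_n-n\log2\longrightarrow\infty$$

in probability. Thus $\widehat\theta_n\ne0$ with probability tending to one. This completes Theorem 5.1.
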